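# Joint orthogonal prediction of counterfactual outcomes and their contrasts

Claude

*Autonomous unpublished manuscript*

Orthogonal meta-learners, such as the i-learner (Vansteelandt and Morzywołek, 2023), DR-learner (Kennedy, 2023) and R-learner (Nie and Wager, 2021), are each tuned to one counterfactual mean or one contrast. The best estimate of a treatment effect therefore need not be the contrast of the best counterfactual predictions. We ask which accuracy guarantees a single set of predictions, confined to the outcome space, can meet simultaneously. We assume bounded outcomes, no unmeasured confounding, estimated propensity scores bounded away from zero, and first-stage learners trained on independent data. For $K$ treatments and $J$ learners of linear contrasts, we construct predictions that match the mean squared error of every learner on its own contrast. The cost is a term of order $\log(J+K)/n$ and a doubly robust remainder that involves only the treatments being compared. For Lipschitz nonlinear contrasts, we study error bounds given by the mean of a continuous function of the first-stage predictions and the truth. A Jensen-type inequality determines which such bounds can hold without smoothness assumptions, for a learner that is consistent when covariates are irrelevant. Any $J$ attainable bounds are attained together at the same additive order of cost, within a factor $1+\epsilon$ by randomized predictions and within a factor 11 by deterministic ones.

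Key-words: Aggregation; Causal prediction; Collapsibility; Heterogeneous treatment effect; Meta-learner; Orthogonal learner.

## 1 Introduction

A decision support system may show a patient's predicted risk with treatment, the predicted risk without it, and the predicted benefit. These three numbers should agree, and the risks should lie in the unit interval. The underlying functions can, however, differ greatly in complexity. The effect may be constant while both risks are irregular, in which case subtracting separately fitted risks performs poorly (Künzel et al., 2019). It may equally be one of the risks that is simple, as when treatment nearly removes the outcome.

Orthogonal learning (Foster and Syrgkanis, 2023) handles each of these functions well in isolation. The DR-learner and R-learner do so for the risk difference, and Lan and Syrgkanis (2024) aggregate such learners at the optimal rate. The EP-learner (van der Laan et al., 2024) also covers risk ratios, and Ge and Díaz (2026) develop learners for risk and odds ratios. The i-learner of Vansteelandt and Morzywołek (2023) predicts one counterfactual outcome within its outcome space. Its authors point out that the difference of two such predictions fails to exploit simplicity of the effect, and they leave joint prediction open. Joint models that regularize the effect separately from the baseline risk (Hahn et al., 2020; Curth and van der Schaar, 2021) address this concern on a scale chosen in advance. We know of no result showing that they match arbitrary dedicated learners for each risk and each contrast.

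The forecasting literature offers relevant tools. Projecting incoherent forecasts onto a convex constraint set reduces their total squared error (van Erven and Cugliari, 2015), although it may worsen individual forecasts. Closest to our work, Chernov and Vovk (2009) compete with many experts, each in its own mixable proper loss. Omniprediction pursues a related aim (Gopalan et al., 2022), and recent work gives fast rates for proper losses (Okoroafor, 2026; Liu et al., 2026). Two obstacles prevent direct use of these results. First, counterfactuals are seen only through biased pseudo-outcomes, whose conditional mean can lie outside the outcome space. Enforcing that space can then transfer bias from one treatment to another. Second, the squared error of a nonlinear contrast is generally not the excess risk of any loss computed from an observed outcome.

In this article we overcome both obstacles with a procedure that we call the joint learner, or j-learner. It builds on defensive forecasting (Chernov et al., 2010), to which we add treatment-specific offsets that keep nuisance errors within their own treatment arm. For linear contrasts, it matches every first-stage learner with leading constant 1 (Theorem 1). For Lipschitz contrasts, we give a condition under which finitely many oracle inequalities can be met jointly (Theorem 2). The same condition is necessary for meeting even one of them uniformly, for any learner that is consistent when covariates are irrelevant (Theorem 3). Among such learners, agreement between the predictions thus rules out no guarantee of the form that we study. We also give lower bounds for the remainder terms and work out the consequences for risk and odds ratios.

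## 2 Proposal

We observe i.i.d. copies $O_1,\dots,O_n$ of $O=(L,A,Y)$, with covariates $L$, treatment $A\in\{0,\dots,K-1\}$ and outcome $Y\in[0,1]$. We assume consistency, $Y^a\perp\!\!\!\perp A\mid L$, and $g_a(L)=P(A=a\mid L)>0$. For $Z\subseteq L$, the target is the vector $m(Z)$ with components

$$m_a(Z)=E(Y^a\mid Z)=E\{Q_a(L)\mid Z\},\qquad Q_a(L)=E(Y\mid A=a,L).$$

It lies in a known box $\mathcal B=[\alpha,\beta]^K$, with $0\le\alpha<\beta\le1$. The choice $[0,1]^K$ is always valid.

A first stage, run on independent data, supplies estimates $\hat Q_a\in[0,1]$ and $\hat g_a\ge\sigma_a>0$. Let $\rho_a\in[1,1/\sigma_a]$ be a known constant with $g_a\le\rho_a\hat g_a$, and put $V_a=\rho_a/\sigma_a$. One can always take $\rho_a=1/\sigma_a$, and one can take $\rho_a=1$ when the true propensity score is used. The first stage also supplies a vector $f(Z)$ of *benchmarks*, with values in a compact subset $\mathcal F$ of a Euclidean space. These are predictions of counterfactual means or contrasts, obtained by any method.

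We condition on the first stage throughout. For fitted functions, $E$ and the $L_2$ norm $\|\cdot\|$ refer to a new subject, whereas $\mathbb E$ averages over the sample.

### 2.1 Reconciling separate learners

Consider two treatments, with benchmarks $f_0$, $f_1$ and $f_\Delta$ for $m_0$, $m_1$ and $m_1-m_0$. Reporting $(f_0,f_1)$ discards $f_\Delta$. Reporting $(f_0,f_0+f_\Delta)$ discards $f_1$ and may leave $\mathcal B$. Unconstrained least squares moves each benchmark by a third of the discrepancy $f_1-f_0-f_\Delta$, so an exact benchmark inherits the error of a poor one. We must therefore learn from the data how far to trust each benchmark.

For this we use the doubly robust pseudo-outcomes

$$\phi_a(O)=\hat Q_a(L)+\frac{I(A=a)}{\hat g_a(L)}\{Y-\hat Q_a(L)\}.$$

They satisfy $E(\phi_a\mid Z)=m_a(Z)+b_a(Z)$, where

$$b_a(Z)=E\left[\left\{1-\frac{g_a(L)}{\hat g_a(L)}\right\}\{\hat Q_a(L)-Q_a(L)\}\,\Big|\,Z\right].$$

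Hence $|b_a|\le\rho_a$ and $\|b_a\|^2\le\sigma_a^{-2}E\{(\hat g_a-g_a)^2(\hat Q_a-Q_a)^2\}$, the usual product of nuisance errors.

The vector $m+b$ need not lie in $\mathcal B$. When $m_1+b_1>\beta$, a prediction in $\mathcal B$ can reproduce the contrast of the pseudo-outcomes only by lowering the prediction for treatment 0. Poor nuisance estimates for a rare treatment may thereby damage predictions for a common one.

### 2.2 Constructing the joint learner

For a nonzero vector $\omega\in[0,\infty)^K$, write $\langle p,q\rangle_\omega=\sum_a\omega_ap_aq_a$ and $|p|_\omega^2=\langle p,p\rangle_\omega$. A *correction* is a pair $(\omega,s)$, where $s:\mathcal F\times\mathcal B\to[-1,1]^K$ is continuous. When the benchmarks equal $x$, it proposes to replace the prediction $p$ by $p-s(x,p)$. If the truth is $u$, this reduces the weighted squared error by

$$G(x,p,u)=2\langle s(x,p),p-u\rangle_\omega-|s(x,p)|_\omega^2. \tag{1}$$

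Given corrections $(\omega_j,s_j)$, $j=1,\dots,J$, we seek predictions that none of them can appreciably improve. Set

$$\Lambda_j=\sum_a\omega_{ja}V_a,\qquad \eta_j=\frac1{72\Lambda_j},\qquad \zeta_a=\frac1{36V_a}.$$

Start with weights $W_j=1$ for the corrections and $U_a=1$ for the treatments. For $t=1,\dots,n$, do the following.

1. **Predict.** Put $\nu_a(z,p)=-\sum_j\eta_jW_j\omega_{ja}s_{ja}\{f(z),p\}$. Choose $p=p_t(z)\in\mathcal B$, measurably, so that for every $a$,
$$p_a=\beta\ \text{ if }\nu_a(z,p)>0,\qquad p_a=\alpha\ \text{ if }\nu_a(z,p)<0. \tag{2}$$

2. **Offset.** Let $v_{ta}(z)$ be $\nu_a\{z,p_t(z)\}/(\zeta_aU_a)$, truncated to $[-\rho_a,\rho_a]$.

3. **Update.** With $\xi_t=p_t(Z_t)+v_t(Z_t)-\phi(O_t)$, set
$$W_j\leftarrow W_j\left[1+\eta_j\langle s_j\{f(Z_t),p_t(Z_t)\},\xi_t\rangle_{\omega_j}\right],\qquad U_a\leftarrow U_a\{1+\zeta_av_{ta}(Z_t)\xi_{ta}\}.$$

A solution to (2) always exists (Appendix A). Training requires it only at $z=Z_t$, and the stored weights determine $p_t$ elsewhere. Step 1 is the device of defensive forecasting, and step 3 uses the multiplicative update of Cesa-Bianchi et al. (2007). The offset in step 2 is nonzero only when a prediction reaches the boundary. There it absorbs pressure from the pseudo-outcomes to go further.

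The j-learner has two outputs. The *averaged* prediction is $\bar m=n^{-1}\sum_tp_t$. The *randomized* prediction is $\tilde m=p_T$, with $T$ drawn uniformly from $\{1,\dots,n\}$ for each new subject; $E$ then averages over $T$ as well. Both take values in $\mathcal B$. Our bounds involve the treatment-specific remainders

$$e_a=576\,V_a\frac{\log\{(J+K)/\delta\}}{n}+2\|b_a\|^2. \tag{3}$$

**Lemma 1.** *For $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$E\left[G_j\{f(Z),\tilde m(Z),m(Z)\}\right]\le\sum_a\omega_{ja}e_a\qquad\text{for all }j.$$

*These bounds also hold in expectation over the sample, with $\delta=1$ in (3).*

The proof is in Appendix A. The statement about expectations carries over to Theorems 1 and 2.

### 2.3 Matching linear contrasts

For $h:\mathcal B\to\mathbb R$, write

$$R_h(\hat m)=E\left([h\{\hat m(Z)\}-h\{m(Z)\}]^2\right).$$

Suppose that benchmark $f_j$ estimates $h_j(m)=c_j'm$, with $c_j\ne0$. This includes single counterfactual means, and several benchmarks may share a contrast. We take the $j$th coordinate of $\mathcal F$ to lie in $h_j(\mathcal B)$, since truncating $f_j$ to that interval can only improve it. With $\ell_j=\sum_a|c_{ja}|$, use the correction

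$$\omega_{ja}=\ell_j|c_{ja}|,\qquad s_{ja}(x,p)=\operatorname{sign}(c_{ja})\,(c_j'p-x_j)/\ell_j.$$

Substitution in (1) gives

$$G_j(x,p,u)=(c_j'p-c_j'u)^2-(x_j-c_j'u)^2.$$

Lemma 1 and Jensen's inequality thus prove the following.

**Theorem 1.** *With probability at least $1-\delta$, for all $j$,*

$$R_{h_j}(\bar m)\le R_{h_j}(\tilde m)\le\|f_j-c_j'm\|^2+\ell_j\sum_a|c_{ja}|e_a.$$

Here (2) is the optimality condition of a least squares problem in $K$ variables:

$$p_t(z)\in\arg\min_{p\in\mathcal B}\sum_j\eta_jW_j\{c_j'p-f_j(z)\}^2.$$

For instance, let $f_0,f_1$ be i-learners and let $f_\Delta$ be a DR-learner of $\tau=m_1-m_0$. Then the pair $(\bar m_0,\bar m_1)\in[0,1]^2$ satisfies

$$\|\bar m_a-m_a\|^2\le\|f_a-m_a\|^2+e_a,\qquad \|\bar m_1-\bar m_0-\tau\|^2\le\|f_\Delta-\tau\|^2+2(e_0+e_1).$$

We need not know which of the three functions is simple. The bound for $\bar m_0$ does not involve $V_1$ or $b_1$, so it holds however poor the nuisance estimates for treatment 1 are.

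### 2.4 Matching nonlinear contrasts

A *guarantee* is a triple $(h,\omega,\Psi)$, where $|h(p)-h(q)|\le|p-q|_\omega$ on $\mathcal B$ and $\Psi:\mathcal F\times\mathcal B\to[0,\infty)$ is continuous. It expresses the requirement

$$R_h(\hat m)\le E[\Psi\{f(Z),m(Z)\}]+\text{remainder}. \tag{4}$$

We may take $\omega_a=0$ for treatments on which $h$ does not depend. The choice $\Psi(x,u)=\kappa\{x_1-h(u)\}^2$ gives an ordinary oracle inequality with leading constant $\kappa$. Other choices can involve higher powers or products of the errors of several benchmarks.

We say that a guarantee satisfies the *pooling condition* if

$$E\left[\{h(M)-h(EM)\}^2\right]\le E\{\Psi(x,M)\} \tag{5}$$

for every $x\in\mathcal F$ and every random vector $M$ with finitely many values in $\mathcal B$. To interpret this, let $M$ range over the counterfactual means of strata that are too small to be told apart. Pooling them reveals $EM$, and the left side of (5) is the error of reporting the pooled contrast in each stratum.

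**Theorem 2.** *Let $(h_j,\omega_j,\Psi_j)$, $j=1,\dots,J$, satisfy the pooling condition.*

*(a) For each $\epsilon>0$ there are corrections $(\omega_j,s_j)$ such that, with probability at least $1-\delta$, for all $j$,*

$$R_{h_j}(\tilde m)\le(1+\epsilon)E[\Psi_j\{f(Z),m(Z)\}]+(1+\epsilon^{-1})\sum_a\omega_{ja}e_a.$$

*(b) There are corrections $(\omega_j,s_j)$ for which step 1 minimizes a differentiable convex function over $\mathcal B$ and, with probability at least $1-\delta$, for all $j$,*

$$R_{h_j}(\bar m)\le11\,E[\Psi_j\{f(Z),m(Z)\}]+8\sum_a\omega_{ja}e_a.$$

Appendix B constructs each correction from its own guarantee, without reference to the data distribution. In either part, corrections from Section 2.3 may be included among the $J$ corrections, and they retain the bound of Theorem 1.

### 2.5 Cross-fitting

Independence of the first stage can be arranged by sample splitting. To use all observations in both roles, one can run the j-learner on each fold in turn, with the first stage trained on the other folds. Choosing a fold at random for each new subject then gives the averages of the fold-specific bounds in Theorems 1 and 2(a), after a union bound over folds. For linear contrasts, Jensen's inequality allows the fold-specific predictions to be averaged instead.

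## 3 Lower bounds

Consider a randomized trial in which $L=Z$ is uniform on $[0,1]$, $A$ is uniform and independent of $Z$, and $Y$ is dichotomous. The function $m:[0,1]\to\mathcal B$ is measurable but otherwise unrestricted.

**Theorem 3.** *Fix a guarantee $(h,\omega,\Psi)$ and constant benchmarks $f\equiv x$. Let $\hat\tau_n$ be any sequence of possibly randomized estimators of $h(m)$ in this trial. Suppose that*

*(i) $\mathbb E\|\hat\tau_n-h(m)\|^2\to0$ whenever $m$ is constant;*

*(ii) $\limsup_n\sup_m\left(\mathbb E\|\hat\tau_n-h(m)\|^2-E[\Psi\{x,m(Z)\}]\right)\le0$.*

*Then (5) holds at $x$ for every $M$.*

The proof is in Appendix C. The estimator $\hat\tau_n$ need not arise from counterfactual predictions. Condition (i) excludes procedures that ignore the data and repeat a benchmark. It holds automatically for $h(\hat m)$ if the predictions $\hat m$ are consistent when $m$ is constant.

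Conversely, under the pooling condition, $h(\tilde m)$ satisfies (i) and (ii). To see this, use the true propensity scores, so that $b=0$, and take $\epsilon=n^{-1/2}$ in Theorem 2(a). Include among the linear benchmarks the treatment-specific outcome averages from half of the data, and run the j-learner on the other half. The pooling condition therefore characterizes attainability in the sense of (i) and (ii) for all benchmarks. In particular, finitely many guarantees that are attainable separately are attainable jointly.

Both parts of the remainder (3) are needed, even for linear contrasts with one benchmark each. In that case, separate learners could achieve zero excess error by returning the benchmarks.

**Proposition 1.** *Let $\mathcal B=[0,1]^K$.*

*(a) For $K\ge2$, $\sigma\in(0,1/K]$ and $n\ge1$, there are $2K-1$ distinct linear contrasts with $\ell_j\le2$, one benchmark for each, and a family of randomized trials with smallest treatment probability $\sigma$, such that every learner $\hat m$ satisfies*

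$$\sup_P\max_j\left\{\mathbb E R_{h_j}(\hat m)-\|f_j-h_j(m)\|^2\right\}\ge\frac1{3200}\min\left(1,\frac{\log K}{n\sigma}\right).$$

*(b) Let $K=2$ and $0<\theta\le1/6$. There are fixed nuisance estimates, benchmarks $f_0,f_\Delta$, a law $P$ and a family $\mathcal P$, with all true and estimated propensity scores at least $1/4$, that have the following properties. Under $P$, $f_0=m_0$ and $b_0=0$. Throughout $\mathcal P$, $f_\Delta=m_1-m_0$ and $b_0=b_1=\theta$. For every $n$ and every learner with values in $[0,1]^2$,*

$$\max\left\{\mathbb E_P\|\hat m_0-m_0\|^2,\ \sup_{\mathcal P}\mathbb E\|(\hat m_1-\hat m_0)-(m_1-m_0)\|^2\right\}\ge\theta^2/4.$$

Part (a) matches the largest remainder in Theorem 1 up to a constant when $\log K\le n\sigma$. Part (b) shows that the treatment-specific squared biases in Theorem 1 cannot be replaced by the squared bias $\|c_j'b\|^2$ of the contrast. Predictions that respect the outcome space cannot always benefit when biases cancel between treatments.

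## 4 Causal prediction on ratio scales

Let $K=2$ and $0<\alpha<\beta<1$. The risk ratio $h(p)=p_1/p_0$ and the log odds ratio $h(p)=\operatorname{logit}p_1-\operatorname{logit}p_0$ are then Lipschitz on $\mathcal B$. Let $x_h\in h(\mathcal B)$ be the value of a benchmark for the contrast, and $x_0\in[\alpha,\beta]$ that of a benchmark for $m_0$.

**Proposition 2.** *(a) For the risk ratio, $\Psi(x,u)=\kappa\{x_h-h(u)\}^2$ satisfies the pooling condition if and only if*

$$\kappa\ge\frac{(\alpha+\beta)^2}{4\alpha\beta}.$$

*(b) For the log odds ratio and $\gamma,\lambda>0$, the function*

$$\Psi(x,u)=C\left[\{x_h-h(u)\}^2+|h(u)|^\gamma|x_0-u_0|^\lambda\right]$$

*satisfies the pooling condition for some finite $C$ if and only if $\gamma\le2$ and $\lambda\le4$.*

The proof is in Appendix D. As an illustration, suppose that all risks lie between 0.1 and 0.4. One randomized pair of predictions then matches the best benchmark for each risk and for the risk difference with leading constant 1. The same pair matches the best risk ratio benchmark with constant $(1+\epsilon)25/16$, and by Theorem 3 the number $25/16$ cannot be lowered. In a randomized trial, with $\epsilon$ and the treatment probabilities fixed, the remainders are $O\{\log(J+2)/n\}$ however irregular the baseline risk is.

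On the log odds ratio scale, the error of this same pair is at most a constant multiple of

$$\|f_h-h(m)\|^2+\min_{a=0,1}E\left[h\{m(Z)\}^2\{f_a(Z)-m_a(Z)\}^4\right]+e_0+e_1.$$

The minimum comes from including guarantee (b) once for each treatment. The middle term reflects non-collapsibility (Greenland et al., 1999). The bound of Ge and Díaz (2026) for their DR-learners contains the fourth power of the $L_4$ error of both outcome regressions, even with known propensity scores. Here only one treatment arm contributes, and its contribution vanishes under no treatment effect. This parallels the double robustness of odds ratio estimators in semiparametric models (Tchetgen Tchetgen et al., 2010).

## 5 Discussion

We have shown that counterfactual predictions can respect the outcome space and still inherit the accuracy of dedicated effect learners. For linear contrasts, the cost is the additive remainder (3). For Lipschitz contrasts, the pooling condition describes what can be inherited.

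The construction also covers weighted prediction errors, such as errors within subgroups. Include a weight $w(Z)\in[0,1]$ among the coordinates of $f$, and replace a correction $s$ by $ws$. The resulting gain (1) is at least $wG$. Theorems 1 and 2 therefore hold with $w(Z)$ inserted in the errors and in $\Psi$, with unchanged remainders.

Several limitations remain. We report no numerical experiments, and the step sizes were chosen for simple proofs. The corrections for nonlinear contrasts solve optimization problems whose numerical error we have not analyzed, and Theorem 2(a) requires a possibly nonconvex fixed point computation. We do not claim that the factor 11 is optimal. Finally, Theorem 3 concerns guarantees of the form (4) over unrestricted $m$, so smoothness assumptions may permit better bounds.

## Appendix A

This Appendix proves Lemma 1.

*The procedure is well defined.* Let $\Pi$ be Euclidean projection onto $\mathcal B$. By Brouwer's theorem, $p\mapsto\Pi\{p+\nu(z,p)\}$ has a fixed point, and its fixed points are exactly the solutions of (2). The solution set is compact and has a closed graph as a function of the weights and of $f(z)$. Its lexicographically smallest element is thus a measurable choice.

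Let $E_t$ denote expectation given $O_1,\dots,O_{t-1}$. We have

$$|\xi_{ta}|\le1+\rho_a+\frac{I(A_t=a)}{\hat g_a(L_t)}.$$

Since $1\le\rho_a^2\le V_a$ and $g_a/\hat g_a^2\le V_a$, it follows that

$$|\xi_{ta}|\le3/\sigma_a\le3V_a,\qquad E_t(\xi_{ta}^2\mid Z_t)\le9V_a. \tag{6}$$

Index all $J+K$ weights by $k$, and write their update factors as $1+X_{kt}$. By (6), $|X_{kt}|\le1/24$ for a correction and $|X_{kt}|\le3\zeta_a\rho_a/\sigma_a=1/12$ for a treatment. All weights therefore remain positive.

*The total weight is a supermartingale.* Its increment at step $t$ is

$$\sum_a(\zeta_aU_av_{ta}-\nu_a)\xi_{ta},$$

with weights taken before the update and functions evaluated at $Z_t$ and $p_t(Z_t)$. The coefficient of $\xi_{ta}$ is determined by the past and $Z_t$. It vanishes unless truncation occurs in step 2. If it is negative, then $v_{ta}=\rho_a$ and $\nu_a>0$, so that $p_{ta}=\beta$. In that case,

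$$E_t(\xi_{ta}\mid Z_t)=\beta-m_a(Z_t)+\rho_a-b_a(Z_t)\ge0.$$

If the coefficient is positive, the symmetric argument gives $E_t(\xi_{ta}\mid Z_t)\le0$. The final total weight $S$ thus satisfies $\mathbb ES\le J+K$.

*From weights to population errors.* Put $B_k=\sum_t\{E_t(X_{kt})-2E_t(X_{kt}^2)\}$. For $|y|\le1/2$ we have $(1+y)^{-1}\le1-y+2y^2$, so

$$E_t\{(1+X_{kt})^{-1}\}\le\exp\{-E_t(X_{kt})+2E_t(X_{kt}^2)\}.$$

By iterated expectation, $S'=\sum_k\exp(B_k)\prod_t(1+X_{kt})^{-1}$ satisfies $\mathbb ES'\le J+K$. Moreover, $B_k\le\Gamma:=\log(SS')$ for every $k$.

The Cauchy–Schwarz inequality gives $\mathbb E\exp(\Gamma/2)\le J+K$. Markov's and Jensen's inequalities then give

$$P\left[\Gamma>2\log\{(J+K)/\delta\}\right]\le\delta,\qquad \mathbb E\Gamma\le2\log(J+K). \tag{7}$$

Now abbreviate $p=p_T(Z)$, $v=v_T(Z)$ and $s_j=s_j\{f(Z),p\}$. For the weight $U_a$, (6) gives $2E_t(X_{kt}^2)\le\zeta_aE_t(v_{ta}^2)/2$. The inequality $B_k\le\Gamma$ therefore yields

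$$E\{v_a(p_a+v_a-m_a-b_a)-v_a^2/2\}\le36V_a\Gamma/n.$$

By (2), $v_a(p_a-m_a)\ge0$. Dropping this term and completing the square gives

$$E\{(v_a-b_a)^2\}\le\|b_a\|^2+72V_a\Gamma/n. \tag{8}$$

For the weight $W_j$, (6) and the Cauchy–Schwarz inequality give

$$2E_t(X_{kt}^2)\le18\eta_j^2\Lambda_j\,E_t\left[|s_j\{f(Z_t),p_t(Z_t)\}|_{\omega_j}^2\right].$$

Since $18\eta_j\Lambda_j=1/4$, we obtain

$$E\left\{\langle s_j,p+v-m-b\rangle_{\omega_j}-|s_j|_{\omega_j}^2/4\right\}\le72\Lambda_j\Gamma/n. \tag{9}$$

Finally, write

$$G_j=2\left\{\langle s_j,p+v-m-b\rangle_{\omega_j}-|s_j|_{\omega_j}^2/4\right\}+2\langle s_j,b-v\rangle_{\omega_j}-|s_j|_{\omega_j}^2/2.$$

The last two terms sum to at most $2|b-v|_{\omega_j}^2$. By (8) and (9),

$$E(G_j)\le\sum_a\omega_{ja}\left(288V_a\Gamma/n+2\|b_a\|^2\right).$$

Both assertions of the lemma follow from (7). ∎

## Appendix B

This Appendix proves Theorem 2. We fix one guarantee and omit its index. Let $\mathcal M$ be the convex, weakly compact set of probability laws on $\mathcal B$. For $\mu\in\mathcal M$, let $\bar\mu$ be its mean and let $E_\mu$ denote expectation over $M\sim\mu$. Finitely supported laws are dense in $\mathcal M$, so by continuity (5) holds for all $\mu$.

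We use two standard facts.

- Maximum and minimum can be interchanged for a continuous concave–convex function on a product of compact convex sets (Sion, 1958).
- The set of optimizers of a jointly continuous function over a fixed compact set has a closed graph in the parameters (Berge's maximum theorem). Hence a continuous function that takes the same value at all optimizers varies continuously with the parameters.

*Part (a).* The use of a minimax argument to pass tests that a correct forecast would pass goes back to Sandroni (2003). Define

$$r(x,p,u)=\frac{\{h(p)-h(u)\}^2-(1+\epsilon)\Psi(x,u)}{1+\epsilon^{-1}}.$$

For any $\mu$,

$$\{h(p)-h(M)\}^2\le(1+\epsilon^{-1})\{h(p)-h(\bar\mu)\}^2+(1+\epsilon)\{h(\bar\mu)-h(M)\}^2.$$

The Lipschitz property and (5) thus imply

$$E_\mu r(x,p,M)\le|p-\bar\mu|_\omega^2. \tag{10}$$

Let $\mathcal S=\{s\in[-1,1]^K:s_a=0\text{ if }\omega_a=0\}$, and put

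$$H(x,p,s)=\min_{u\in\mathcal B}\{2\langle s,p-u\rangle_\omega-r(x,p,u)\}-|s|_\omega^2.$$

This function is continuous, and strictly concave in $s\in\mathcal S$. Its maximizer $s(x,p)$ over $\mathcal S$ is therefore unique and continuous, and defines a correction. The minimum over $u$ equals the minimum of the expectation over $\mu\in\mathcal M$. Hence

$$\begin{aligned}\max_{s\in\mathcal S}H(x,p,s)&=\min_{\mu}\max_{s\in\mathcal S}\left\{2\langle s,p-\bar\mu\rangle_\omega-|s|_\omega^2-E_\mu r(x,p,M)\right\}\\&=\min_\mu\left\{|p-\bar\mu|_\omega^2-E_\mu r(x,p,M)\right\}\ge0,\end{aligned}$$

where we used $p-\bar\mu\in[-1,1]^K$ and (10). Thus $r(x,p,u)\le G(x,p,u)$ everywhere, and Lemma 1 gives part (a).

*Part (b).* For $p\in\mathbb R^K$, define

$$D(x,p)=\min_{\mu\in\mathcal M}\left\{E_\mu\Psi(x,M)+|p-\bar\mu|_\omega^2\right\}.$$

The objective is jointly convex in $(p,\mu)$, so $D$ is convex in $p$. For $p\in\mathcal B$, let $\mu^*$ be a minimizer, with mean $q$, and put $\psi=E_{\mu^*}\Psi(x,M)$. By strict convexity, $q_a$ is unique whenever $\omega_a>0$. Set $s_a(x,p)=p_a-q_a$ on these coordinates and $s_a=0$ on the others. Then $s$ is continuous, it takes values in $[-1,1]^K$, and $D(x,p)=\psi+|s|_\omega^2$.

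The differentiable function $p'\mapsto\psi+|p'-q|_\omega^2$ lies above the convex function $D(x,\cdot)$ and equals it at $p$. Therefore $D$ is differentiable there, with $\partial D/\partial p_a=2\omega_as_a$. Condition (2) now says that $p_t(z)$ minimizes $\sum_j\eta_jW_jD_j\{f(z),p\}$ over $\mathcal B$.

Fix $u\in\mathcal B$ and move $\mu^*$ towards the point mass at $u$. Optimality of $\mu^*$ gives

$$\Psi(x,u)-\psi-2\langle s,u-q\rangle_\omega\ge0,$$

which rearranges to $D(x,p)-\Psi(x,u)\le G(x,p,u)$. By Lemma 1 and convexity of $D$,

$$E[D\{f(Z),\bar m(Z)\}]\le E[\Psi\{f(Z),m(Z)\}]+\sum_a\omega_ae_a. \tag{11}$$

It remains to bound the error in $h$ by means of $D$. Let $\bar h=E_{\mu^*}h(M)$. By (5) and Jensen's inequality, $|h(q)-\bar h|\le\psi^{1/2}$. Next apply (5) to the mixture with weight $w\in(0,1)$ on $\mu^*$ and weight $1-w$ on $u$. The left side of (5) is at least the variance of $h(M)$, so

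$$w(1-w)\{\bar h-h(u)\}^2\le w\psi+(1-w)\Psi(x,u).$$

Optimizing over $w$ gives $|\bar h-h(u)|\le\psi^{1/2}+\Psi(x,u)^{1/2}$. Consequently,

$$|h(p)-h(u)|\le|s|_\omega+2\psi^{1/2}+\Psi(x,u)^{1/2}\le\{5D(x,p)\}^{1/2}+\Psi(x,u)^{1/2}.$$

Hence $\{h(p)-h(u)\}^2\le7.5\,D(x,p)+3\Psi(x,u)$. Together with (11), this proves part (b). ∎

## Appendix C

This Appendix proves the lower bounds. Theorem 3 and Proposition 1(b) use fine random partitions, in the manner of Robins and Ritov (1997). Proposition 1(a) reduces to the testing argument for aggregation of Tsybakov (2003).

*Proof of Theorem 3.* Truncating $\hat\tau_n$ to the compact interval $h(\mathcal B)$ preserves (i) and (ii), so we may assume that the loss is bounded. Fix a finitely supported law $\mu$ on $\mathcal B$, with mean $q$. Divide $[0,1]$ into $N$ equal cells, and draw the value of $m$ on each cell independently from $\mu$. Under this prior, $E[\Psi\{x,m(Z)\}]$ has mean $E_\mu\Psi(x,M)$.

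Let $Z_0$ belong to a new subject. With probability at least $1-(n+1)^2/N$, the points $Z_0,\dots,Z_n$ lie in distinct cells. Given such points and the treatments, the outcomes $Y_i$ are independent Bernoulli variables with means $q_{A_i}$. They are also independent of $m(Z_0)\sim\mu$. Letting $N\to\infty$ shows that the supremum in (ii) is at least

$$\mathbb E\left[\{\hat\tau_n(Z_0)-h(M)\}^2\right]-E_\mu\Psi(x,M),$$

where the data are generated under $m\equiv q$ and $M\sim\mu$ is independent of everything else. By (i), the first term tends to $E_\mu[\{h(q)-h(M)\}^2]$. Condition (ii) now gives (5). ∎

*Proof of Proposition 1(a).* Let $L=Z$ be uniform on $[0,1]$. Assign treatment 0 with probability $\sigma$ and the other treatments with equal probabilities. Let $\varepsilon_0,\dots,\varepsilon_{K-1}$ be orthogonal functions of $Z$ with values $\pm1$, and put

$$\psi_k=\frac12+\theta\varepsilon_k,\qquad\theta^2=\min\left(\frac14,\frac{\log K}{40n\sigma}\right).$$

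Under $P_k$, the outcome is dichotomous with $m_0=\psi_k$ and $m_a=1/2$ for $a\ge1$. Use the benchmark $\psi_0$ for $m_0$. For each $a\ge1$, use $1/2$ for $m_a$ and $\psi_a-1/2$ for $m_0-m_a$.

By Jensen's inequality, it suffices to consider nonrandomized learners. Let $R$ be the left side of the claimed inequality. Under $P_0$, the benchmark for $m_0$ is exact. Under $P_k$ with $k\ge1$, those for $m_k$ and $m_0-m_k$ are exact. Thus

$$\mathbb E_k\|\hat m_0-\psi_k\|^2\le4R\qquad\text{for every }k.$$

The Kullback–Leibler divergence of $P_k^n$ from the law with all means $1/2$ is at most $4n\sigma\theta^2\le0.1\log K$. This bounds the mutual information between the data and a uniformly chosen $k$. By Fano's inequality, the error probability $\pi$ of any estimator of $k$ satisfies

$$0.9\log K\le-\pi\log\pi-(1-\pi)\log(1-\pi)+\pi\log K.$$

This forces $\pi>0.1$, as otherwise $0.8\log K\le0.33$.

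Since $\|\psi_k-\psi_{k'}\|^2=2\theta^2$ for $k\ne k'$, selecting the candidate nearest to $\hat m_0$ errs only when $\|\hat m_0-\psi_k\|^2\ge\theta^2/2$. Hence $4R\ge\theta^2/20$, which proves the claim. ∎

*Proof of Proposition 1(b).* Let $L$ be uniform on $[0,1]$, let $Z$ be empty, and let $Y$ be dichotomous. Fix

$$(\hat g_0,\hat g_1)=(3/4,1/4),\quad(\hat Q_0,\hat Q_1)=(1/2,1-\theta),\quad f_0=1/2,\quad f_\Delta=1/2+\theta.$$

Under $P$, take $g_0=Q_0=1/2$ and $Q_1=1$. Then $m_0=f_0$ and $b_0=0$.

Let $\mathcal P$ consist of the laws with

$$g_0=\frac12+\frac{\varepsilon(L)}4,\qquad Q_0=\frac12-\theta+2\theta\varepsilon(L),\qquad Q_1=1,$$

where $\varepsilon$ takes the values $\pm1$ and has mean zero. Each has $m_1-m_0=f_\Delta$, and

$$b_0=\theta E\{(1-\varepsilon)(1-2\varepsilon)\}/3=\theta,\qquad b_1=\theta E(1-\varepsilon)=\theta.$$

Divide $[0,1]$ into $N$ equal cells. Give $\varepsilon$ opposite signs on the two halves of each cell, choosing the orientations independently and uniformly. At any fixed $L$, the prior means of $g_0$ and $g_0Q_0$ are $1/2$ and $1/4$, as under $P$. When the $L_i$ occupy distinct cells, the treatments and outcomes therefore have the same conditional law as under $P$. The mixture is thus within total variation distance $n^2/N$ of $P^n$.

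Letting $N\to\infty$, the sum of the two risks in the proposition is at least

$$\mathbb E_P\left\{(\hat m_0-\tfrac12)^2+(\hat m_1-\hat m_0-\tfrac12-\theta)^2\right\}\ge\tfrac12\mathbb E_P\{(\hat m_1-1-\theta)^2\}\ge\theta^2/2.$$

The last step uses $\hat m_1\le1$. ∎

## Appendix D

This Appendix proves Proposition 2. Write $q=EM$ throughout.

*Part (a).* Put $d=h(M)-h(q)$. Then $E(M_0d)=0$, so $q_0E(d)=-\operatorname{Cov}(M_0,d)$. By the Cauchy–Schwarz inequality,

$$E(d^2)=\operatorname{Var}(d)+\{E(d)\}^2\le\operatorname{Var}(d)\,\frac{E(M_0^2)}{q_0^2}.$$

From $(M_0-\alpha)(\beta-M_0)\ge0$ we obtain the Kantorovich bound

$$E(M_0^2)\le(\alpha+\beta)q_0-\alpha\beta\le\frac{(\alpha+\beta)^2}{4\alpha\beta}\,q_0^2.$$

Since $\operatorname{Var}(d)\le E[\{x_h-h(M)\}^2]$, the stated constant suffices.

For necessity, let $M_1=\beta$, and let $M_0$ equal $\alpha$ with probability $\beta/(\alpha+\beta)$ and $\beta$ otherwise. Take $x_h=Eh(M)$. Then $d$ is a nonconstant affine function of $M_0$ on its two support points, and $q_0=2\alpha\beta/(\alpha+\beta)$. Every inequality above is then an equality.

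*Part (b).* Below, $C$ denotes constants that depend only on $\alpha$ and $\beta$. Define

$$F(y)=\operatorname{expit}(\operatorname{logit}y+x_h),\qquad k(p)=p_1-F(p_0).$$

By the mean value theorem on a compact range of logits,

$$C^{-1}|k(p)|\le|h(p)-x_h|\le C|k(p)|\qquad(p\in\mathcal B). \tag{12}$$

Moreover,

$$F''(y)=-\frac{2e^{x_h}(e^{x_h}-1)}{\{1+(e^{x_h}-1)y\}^3}.$$

Thus $F''$ has constant sign, and $C^{-1}|x_h|\le|F''|\le C|x_h|$ on $[\alpha,\beta]$.

Taylor's theorem gives $|k(q)|\le E|k(M)|+C|x_h|\operatorname{Var}(M_0)$. Using (12) and $\operatorname{Var}(M_0)^2\le E\{(x_0-M_0)^4\}$, we find

$$\{h(q)-x_h\}^2\le C\,E\left[\{x_h-h(M)\}^2+x_h^2(x_0-M_0)^4\right].$$

Now use $x_h^2\le2h(M)^2+2\{x_h-h(M)\}^2$, $|x_0-M_0|\le1$, and

$$\{h(M)-h(q)\}^2\le2\{h(M)-x_h\}^2+2\{h(q)-x_h\}^2.$$

This proves (5) for $(\gamma,\lambda)=(2,4)$. Smaller exponents follow because $h(M)$ and $x_0-M_0$ are bounded.

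Conversely, take $x_0=(\alpha+\beta)/2$. Let $M_0=x_0\pm\theta$ with equal probabilities, and let $M_1=F(M_0)$. For all sufficiently small $x_h,\theta>0$, we have $M\in\mathcal B$ and $h(M)=x_h$. The lower bound on $|F''|$ and (12) give $|h(q)-x_h|\ge C^{-1}x_h\theta^2$. Condition (5) therefore requires $x_h^2\theta^4$ to be at most a fixed multiple of $x_h^\gamma\theta^\lambda$. Letting $x_h$ and $\theta$ tend to zero separately gives $\gamma\le2$ and $\lambda\le4$. ∎
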